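\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=(\roman*),itemsep=1pt,topsep=2pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\CROSS}{\textsc{Cross}}
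\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries What a Question Is Worth:\\[2pt]
The Bias Floor of Isotropic Non-Linear Crowds in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When federated clients see one true objective through independent Gaussian linear
distortions, the least attainable bias is the harmonic value $\Psi_0$ of their bias
energies, wherever they are queried. We find the law that replaces it for non-linear
distortions. We assume stationary isotropic gradient covariances, so that each client
has a spectrum of length scales, and let the dimension tend to infinity. For a server
that obtains exact client gradients along $m$ lines through a point, we compute the
minimax error in the true gradient exactly, for every $m$. The lower bound holds on
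Gaussian crowds against all adaptive algorithms that know the spectra. With three or
more clients, Gaussian or not, an algorithm that does not know the spectra attains it.
The harmonic law survives only when the spectra are proportional. If each client has
one length scale, the error is $\Psi_0/(1+mD)$ for an explicit diversity $D$, so
questions substitute for clients at a fixed rate. As $m$ grows the error falls to a
scale-by-scale harmonic value, which is zero unless the spectra have a part common to
all clients. When query points are counted instead of lines, our bounds match up to a
factor $\log^3$ in the budget, provided the non-linear scales lie in a bounded range.
For Gaussian crowds with bounded spectra the guarantee holds uniformly on a ball up to
logarithms, also for non-convex truths. For sufficiently strongly convex truths it
gives the limiting excess risk with the sharp constant.
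\end{abstract}

\section{Introduction}
\label{sec:intro}

A federated server sends one point to all its clients and takes a weighted average of
the answers \citep{mcmahan}. \citet{kuruzov} proposed to read this step as estimation.
Client $i$ holds $f_i=f_0+h_i$, where $f_0$ is an unobserved truth and the $h_i$ are
independent centred distortions. With bias energies
$\zeta_i^2=\E\norm{\nabla h_i(x)}^2$, the best weights leave in the gradient the mean
squared error
\begin{equation}
\label{eq:psi0}
\Psi_0:=\Big(\sum_{i=1}^n\zeta_i^{-2}\Big)^{-1},\qquad\text{attained at }
w_i:=\Psi_0/\zeta_i^2 .
\end{equation}
For Gaussian linear distortions they prove that no algorithm does better, and that in
high dimension three or more clients can learn $w$ from their disagreement. For curved
distortions they give an upper bound of the same form, in which curvature is one more
source of error.

Curvature is also a source of information. A linear distortion gives the same answer
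everywhere, so the server has nothing to ask. Consider instead two clients whose
distortions have Gaussian-shaped correlation functions of different widths, and write
$\beta_i=\nabla h_i(x)$. Their disagreement at $x$ is $\beta_1-\beta_2$. Their
disagreement averaged over $m$ orthogonal directions at a fixed distance from $x$ is
$\rho_1\beta_1-\rho_2\beta_2$ with $\rho_1\ne\rho_2$, up to an error of energy
$O(1/m)$. The truth cancels in both, and together they determine $\beta_1$ and
$\beta_2$. \emph{How far below the harmonic value can a fixed crowd be driven, which
questions achieve this, and how many are needed?}

We answer this in high dimension for crowds with stationary isotropic covariances.
Client $i$ is then described by a measure $\nu_i$ of mass $\zeta_i^2$ that spreads its
energy over inverse squared length scales $s\ge0$. The linear model is the case where
all mass sits at $s=0$. A \emph{question} is a line through $x$ along which the server
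may query.

\paragraph{Contributions.}
\begin{enumerate}[label=(\arabic*),leftmargin=6mm]
\item \emph{The exact value of $m$ questions} (Sections~\ref{sec:alg}
and~\ref{sec:exact}). For $n\ge3$ and $d\to\infty$, the minimax mean squared error in
$\nabla f_0(x)$ tends to
\begin{equation}
\label{eq:psim}
\Psi_m:=\inf_{p_1+\dots+p_n\equiv1}\ \sum_{i=1}^n\int\Big[(\E_sp_i)^2+\frac1m\Var_sp_i\Big]\nu_i(ds).
\end{equation}
Here the $p_i$ are bounded even Borel functions on $\R$, and $\E_s,\Var_s$ refer to
$\mathcal N(0,s)$. The lower bound allows adaptive queries and known spectra. The
upper bound uses a fixed coordinate cross, unknown spectra and only second moments.
\item \emph{A law of diversity} (Section~\ref{sec:oracle}). One question already beats
$\Psi_0$ unless the spectra are proportional. With one scale per client, $1/\Psi_m$ is
exactly affine in $m$. The limit $\Psi_\infty$ vanishes precisely when the spectra
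have no common part, so three biased clients can determine the true gradient as
$d\to\infty$.
\item \emph{Point queries and excess risk} (Sections~\ref{sec:points}
and~\ref{sec:opt}). For $q$ query points the floor is $\max\{\Psi_q,\Psi_0/q\}$, up to
a factor $O(\log^3q)$ in the budget when the positive scales lie in a bounded range.
For Gaussian crowds with bounded spectra and $\mu$-strongly convex truths with $\mu$
large, the limiting excess risk is $\Psi_\infty/(2\mu)$.
\end{enumerate}

Earlier work is discussed in Section~\ref{sec:related}. The model, the algorithm and
the theorems occupy Sections~\ref{sec:setup}--\ref{sec:theory}, and
Section~\ref{sec:example} works out an example. All proofs are in the appendix.

\section{Related work}
\label{sec:related}

\paragraph{Weighting by inverse energy.} The crowd model, the benchmark
\eqref{eq:psi0} and the use of high-dimensional disagreement to learn federated weights
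come from \citet{kuruzov}, the closest earlier work. With linear distortions their
problem is that of estimating a common mean under unknown variances
\citep{chierichetti,compton,diakonikolas,han}. For spherical Gaussian errors that
literature asks how closely $\Psi_0$ can be approached. Each source supplies one
vector, so there is no design to choose.

\paragraph{Several biased sources.} Gaussian-process discrepancies are standard in the
calibration of computer models \citep{kennedy}. \citet{poloczek} attach an independent
one to each information source and choose queries by Bayesian optimisation. For given
query points and known covariances, the best linear combination is described by the
parallel sum of \citet{duffin}. Separating a field into components of different ranges
is factorial kriging \citep{wackernagel}. Estimating an instrument's error from its
differences with two others goes back to \citet{grubbs}. We use all of these ideas. Our
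contribution is the solution of the design problem: the optimal value over all sets of
lines, and one arrangement that is optimal for all spectra.

\paragraph{Lower bounds by rank.} Comparing the trace and the Frobenius norm of a
low-rank moment matrix is the mechanism behind the bound of \citet{welch}. The second
part of our Lemma~\ref{lem:rank} is a case of the inequality of \citet{vybiral}, which
\citet{hinrichs} apply to quadrature. The reduction from adaptive to fixed queries under
a Gaussian prior is classical \citep{traub}.

\paragraph{Random fields in high dimension.} Our covariances are those of
\citet{schoenberg} and \citet{yaglom}. The decoupling of derivatives orthogonal to the
span of the query points is also central to the analysis of first-order methods on a
single Gaussian function by \citet{benning}.

\section{Problem statement}
\label{sec:setup}

Throughout, $Z\sim\mathcal N(0,I_d)$, $\varphi_s$ is the density of $\mathcal N(0,s)$,
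and $\bar\zeta:=\max_i\zeta_i$.

\begin{assumption}[Crowd]
\label{as:crowd}
$f_i=f_0+h_i$ on $\R^d$. The truth $f_0$ is an arbitrary deterministic $C^1$ function.
The $h_i$ are independent random $C^1$ functions, sampled once, with
$\E\nabla h_i\equiv0$.
\end{assumption}

\begin{assumption}[Isotropy]
\label{as:iso}
There are non-zero finite measures $\nu_i$ on $[0,\infty)$ with finite first moments,
the \emph{spectra}, such that for all $x,z\in\R^d$
\begin{equation}
\label{eq:cov}
\begin{aligned}
\E\big[\nabla h_i(x+z)\nabla h_i(x)^\top\big]
&=\frac1d\int e^{-s\norm z^2/2}\,(I-szz^\top)\,\nu_i(ds)\\
&=\frac1d\int\E\big[ZZ^\top e^{\ii\sqrt s\inner Zz}\big]\,\nu_i(ds).
\end{aligned}
\end{equation}
\end{assumption}

Thus $\nu_i$ has mass $\zeta_i^2$. Up to the normalisation, \eqref{eq:cov} is the
general gradient covariance of a field with isotropic increments whose structure
function is valid in every dimension \citep{schoenberg,yaglom}. Mass at $0$ is a linear
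tilt. A suitably scaled random Fourier network of any width, with frequencies drawn
from $\mathcal N(0,sI)$ and uniform phases, has all its mass at $s$. Every choice of
spectra is realised by a \emph{Gaussian crowd}, whose paths are smooth if the spectra
have bounded support. The number of clients and the spectra stay fixed when
$d\to\infty$.

\begin{assumption}[Oracle]
\label{as:oracle}
The server makes a bounded number of queries, possibly adaptive and randomised. A query
at $y$ returns $\nabla f_1(y),\dots,\nabla f_n(y)$.
\end{assumption}

An algorithm \emph{asks $m$ questions at $x$} if its queries lie on at most $m$ lines
through $x$. It \emph{uses $q$ points} if its queries together with $x$ form a set of at
most $q$ points. Exact gradients isolate the bias floor, since sampling noise can be
averaged away by repeating the same queries. Assumptions~\ref{as:crowd}--\ref{as:oracle}
are in force unless stated otherwise.

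\subsection{The oracle target: a law of diversity}
\label{sec:oracle}

Let $H(c):=(\sum_ic_i^{-1})^{-1}$, with $H(c)=0$ if some $c_i=0$. With
$\nu:=\sum_i\nu_i$, put
\[
\Psi_\infty:=\int H\Big(\frac{d\nu_1}{d\nu},\dots,\frac{d\nu_n}{d\nu}\Big)\,d\nu .
\]
This is the error of an oracle that weights each scale separately. In~\eqref{eq:psim},
$\E_sp_i$ is the weight given to client $i$ at scale $s$, and the variance term is the
price of letting that weight depend on $s$.

\begin{proposition}[From weights to scales]
\label{prop:structure}
\leavevmode
\begin{enumerate}
\item $\Psi_0\ge\Psi_1\ge\Psi_2\ge\cdots$, and $\Psi_m\to\Psi_\infty$.
\item For each $m\ge1$, $\Psi_m=\Psi_0$ if and only if the $\nu_i$ are proportional.
\item $\Psi_\infty=0$ if and only if no non-zero measure lies below every $\nu_i$.
\end{enumerate}
\end{proposition}

\begin{proposition}[One scale per client]
\label{prop:diversity}
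Let $\nu_i=\zeta_i^2\delta_{s_i}$ with $s_i>0$. Then for every $m\ge1$
\[
\Psi_m=\frac{\Psi_0}{1+mD},\qquad
D:=\Big(\int_\R\frac{d\omega}{\sum_iw_i/\varphi_{s_i}(\omega)}\Big)^{-1}-1\ \ge\ 0 .
\]
Put $\Delta^2:=\min_c\sum_iw_i(1-c/s_i)^2$. If $\max_is_i\le(1+\delta)\min_is_i$ with
$\delta<1$, then $D\le\Delta^2/(2(1-\delta^2))$.
\end{proposition}

Recruiting $k$ independent copies of every client divides $\Psi_0$ by $k$. One question
is therefore worth $D$ further copies of the whole crowd, and $D>0$ as soon as two
scales differ.

\section{Algorithm design}
\label{sec:alg}

\paragraph{Filters.} We replace the weight of client $i$ by a finitely supported signed
measure $\gamma_i$ on $\R^d$. If $\sum_i\gamma_i=\delta_0$, then
\begin{equation}
\label{eq:surrogate}
F_\gamma(x):=\sum_i\int f_i(x+z)\,\gamma_i(dz)=f_0(x)+e_\gamma(x),\qquad
e_\gamma(x):=\sum_i\int h_i(x+z)\,\gamma_i(dz).
\end{equation}
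The truth is reproduced exactly, however far the filters reach. For a single measure
$\gamma=\sum_zc_z\delta_z$, with transform
$\wh\gamma(\omega)=\sum_zc_ze^{\ii\inner\omega z}$, let
\[
Q_s(\gamma):=\sum_{z,z'}c_zc_{z'}e^{-s\norm{z-z'}^2/2}=\E|\wh\gamma(\sqrt sZ)|^2 ,
\]
and for a family of filters let $\En(\gamma):=\sum_i\int Q_s(\gamma_i)\,\nu_i(ds)$.
Taking traces in~\eqref{eq:cov} and using $ye^{-y/2}\le1$ for $y\ge0$ gives
\begin{equation}
\label{eq:energy}
\big|\E\norm{\nabla e_\gamma(x)}^2-\En(\gamma)\big|\le\frac1d\sum_i\zeta_i^2\norm{\gamma_i}_{\mathrm{TV}}^2 .
\end{equation}

\paragraph{Stencils.} A \emph{stencil} is a list of finite sets
$S_0=\{0\},S_1,\dots,S_J$, with uniform measures $U_t$. An array $a=(a_{it})$ of
$N:=n(J+1)$ numbers defines the filters $\gamma_i=\sum_ta_{it}U_t$, and we write
$F_a,e_a,\En(a)$ accordingly. For $B\ge1$ put
\[
\mathcal W_B:=\Big\{a:\ \sum_ia_{it}=\mathbf 1\{t=0\}\text{ for all }t,\ \norm a_2\le B\Big\},
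\qquad \Val:=\min_{a\in\mathcal W_B}\En(a).
\]
The \emph{cross} on $m$ axes with radii $r_1,\dots,r_J$ has
$S_t=\{\pm r_t\mathbf e_l:l\le m\}$, where $\mathbf e_l$ are the coordinate vectors. Put
$r_0=0$ and $p_i(\omega)=\sum_ta_{it}\cos(r_t\omega)$. Then
$\wh\gamma_i(\omega)=\frac1m\sum_{l\le m}p_i(\omega_l)$, so
\begin{equation}
\label{eq:cross}
Q_s(\gamma_i)=(\E_sp_i)^2+\tfrac1m\Var_sp_i=:\norm{p_i}_{s,m}^2 .
\end{equation}
This is the integrand of~\eqref{eq:psim}.

\paragraph{Learning the filters.} The objective $\En$ is unknown. Algorithm~\ref{alg}
estimates it from the reports that it is about to combine. Client indices are cyclic.

\begin{algorithm}[h]
\caption{\CROSS}
\label{alg}
\begin{algorithmic}[1]
\Require point $x$; stencil $S_0,\dots,S_J$; bound $B\ge1$; $n\ge3$ clients
\State $Y_{it}\gets$ the average of $\nabla f_i(x+z)$ over $z\in S_t$
\State $\wh K_i\gets$ the symmetric part of
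$\big(\inner{Y_{it}-Y_{i+1,t}}{Y_{it'}-Y_{i+2,t'}}\big)_{t,t'}$
\State $\wh K^+\gets$ the positive part of the block-diagonal matrix
$\wh K=\bigoplus_i\wh K_i$
\State $\wh a\gets$ a minimiser of $a^\top\wh K^+a$ over $\mathcal W_B$
\Comment{convex, $N$ variables}
\State \Return $\wh g=\sum_{i,t}\wh a_{it}Y_{it}$ and the objective $\wh F=F_{\wh a}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Oracle inequality]
\label{prop:oracle}
Let $n\ge3$. Suppose only that the errors of the reports at the stencil points are
centred, independent across clients, and have covariances of Frobenius norm at most
$\eta$. Then
\[
\E\norm{\wh g-\nabla f_0(x)}^2\le\min_{a\in\mathcal W_B}
\E\Big\|\sum_{i,t}a_{it}Y_{it}-\nabla f_0(x)\Big\|^2+9NB^2\eta .
\]
Under Assumptions~\ref{as:crowd}--\ref{as:oracle} the right side is at most
$\Val+10NB^2\bar\zeta^2/\sqrt d$.
\end{proposition}

The first statement needs no isotropy, and the errors may include sampling noise.
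Ordinary weights belong to $\mathcal W_B$, so \CROSS{} never loses more than the last
term against the best fixed weights in the simplex.

\section{Main theoretical results}
\label{sec:theory}

We first count lines, then points, and finally pass from gradients to excess risk. The
\emph{error} of an estimate $\wh g$ is $\sup_{f_0}\E\norm{\wh g-\nabla f_0(x)}^2$. Upper
bounds on the error are uniform over all crowds with the given spectra.

\subsection{The exact floor}
\label{sec:exact}

\begin{theorem}[The value of $m$ questions]
\label{thm:main}
Fix the spectra and $m\ge1$.
\begin{enumerate}
\item On the Gaussian crowd, every algorithm that asks $m$ questions at $x$ has error at
least $(1-m/d)\Psi_m$, even if it knows the spectra. With no restriction on the queries
the error is at least $\Psi_\infty$, in every dimension.
\item Let $n\ge3$. Run \CROSS{} with $B=d^{1/8}$ on the cross with $m$ axes whose radii
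are the first $\lceil d^{1/8}\rceil$ terms of a fixed enumeration of the positive
rationals. Its error is at most $\Psi_m+o(1)$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

For linear tilts $\Psi_\infty=\Psi_0$, which is the floor of \citet{kuruzov}. Part (i)
has to rule out oblique lines, irregular spacings and large cancelling coefficients at
nearby points. The next lemma does so by comparing any filter with a filter on the cross.

\begin{lemma}[Optimality of the cross]
\label{lem:rank}
Let $\gamma=\sum_zc_z\delta_z$ and $s\ge0$.
\begin{enumerate}
\item If $\gamma$ is supported on $m$ lines through $0$, then
$Q_s(\gamma)\ge\norm p_{s,m}^2$ for $p(\omega):=\sum_zc_z\cos(\norm z\omega)$.
\item If $\gamma$ is supported on $q$ points, then $Q_s(\gamma)\ge(\sum_zc_z)^2/q$.
\end{enumerate}
\end{lemma}

The map $\gamma\mapsto p$ is linear, sends $\delta_0$ to $1$, and does not depend on $s$.
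It therefore preserves the constraint $\sum_i\gamma_i=\delta_0$, and it serves all
clients and all scales at once.

\subsection{Counting points}
\label{sec:points}

A line may carry many queries. When the positive scales lie in a bounded range,
polylogarithmically many are enough. Put $\Phi_q:=\max\{\Psi_q,\Psi_0/q\}$.

\begin{theorem}[The value of $q$ points]
\label{thm:points}
\leavevmode
\begin{enumerate}
\item On the Gaussian crowd, every algorithm that uses $q$ points has error at least
$(1-q/d)\Phi_q$.
\item For each $q\ge2$ there is a stencil of at most $4q\lceil\log q\rceil^3+1$ points
with the following property. Let $n\ge3$, and fix spectra supported in
$\{0\}\cup[\underline s,\bar s]$ with $0<\underline s\le\bar s<\infty$. Then the limit
superior as $d\to\infty$ of the error of \CROSS{} with $B=d^{1/8}$ is at most
$(1+o(1))\Phi_q$, where $o(1)$ refers to $q\to\infty$.
\end{enumerate}
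\end{theorem}

The term $\Psi_0/q$ says that a further point is never worth more than a fresh copy of
the crowd. In two cases the logarithms can be removed.

\begin{corollary}[Finitely many scales]
\label{cor:finite}
Let $n\ge3$.
\begin{enumerate}
\item Suppose the spectra have finite supports with no point common to all. There is a
constant $C$, depending on the spectra, such that for all $m\le d$, \CROSS{} with $B=C$
and a cross of at most $Cm$ points has error at most $C(1/m+1/\sqrt d)$. Hence, as
$d\to\infty$, the minimax error with $q$ points is of exact order $1/q$.
\item In the setting of Proposition~\ref{prop:diversity}, with $\delta<1$ and $q\ge3$,
every limit point as $d\to\infty$ of the minimax error with $q$ points lies between
\[
\frac{\Psi_0}{1+q\Delta^2/(2(1-\delta^2))}\qquad\text{and}\qquad
\frac{\Psi_0}{1+(q-2)\Delta^2/2}.
\]
The upper bound holds for arbitrary positive scales. It is approached by \CROSS{} on the
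centre and the vertices of a small regular simplex.
\end{enumerate}
\end{corollary}

The ratio of the two bounds in (ii) tends to one as $\delta\to0$, uniformly in $q$.

\subsection{From gradients to excess risk}
\label{sec:opt}

The filters can be learnt once, at the origin, and $\wh F$ handed to any optimiser. Each
gradient of $\wh F$ costs one pass over the stencil. The iterates depend on the
distortions, so we need a bound that is uniform in $x$. Let $\X$ be the ball of radius
$R$ about the origin, and call $f_0(x)-\min_\X f_0$ the excess risk.

\begin{theorem}[End-to-end bounds]
\label{thm:opt}
Consider a Gaussian crowd with $n\ge3$ and spectra in $[0,\bar s]$, $\bar s>0$. Fix $R$,
$\epsilon\in(0,\frac14)$, a stencil and $B$, and put
$L:=\log(e+R^2\bar s+NB^2\bar\zeta^2/\epsilon)$. There is an absolute constant $C$ such
that the following hold as $d\to\infty$.
\begin{enumerate}
\item For every truth, convex or not, with probability tending to one,
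\[
\sup_{x\in\X}\norm{\nabla\wh F(x)-\nabla f_0(x)}^2\le CL^2(\Val+\epsilon).
\]
\item Put $\lambda:=CL^{3/2}\sqrt{\bar s(\Val+\epsilon)}$. If $f_0$ is $\mu$-strongly
convex on $\X$ with $\mu>2\lambda$, then with probability tending to one, uniformly in
$f_0$, every minimiser of $\wh F$ on $\X$ has excess risk at most
$(\Val+\epsilon)/(2(\mu-2\lambda))$.
\item There is $\mu_0$, depending only on $R$, $\epsilon$ and the spectra, with the
following property. For $\mu\ge\mu_0$ and any algorithm with output in $\X$, there is a
truth with $\mu I\preceq\nabla^2f_0\preceq(1+\epsilon)\mu I$ on $\X$ for which the excess
risk is at least $(1-4\epsilon)\Psi_\infty/(2\mu)$ with probability tending to one. If
the algorithm uses a fixed number $q$ of points, its output included, $\Psi_\infty$ may
be replaced by $\Phi_q$.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:main}(ii) shows that the stencil and $B$ can be chosen
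with $\Val$ arbitrarily close to $\Psi_m$, hence to $\Psi_\infty$. For large $\mu$,
parts (ii) and (iii) therefore meet at $\Psi_\infty/(2\mu)$. The condition in (ii)
involves the energy left after filtering; the clients' own energies enter otherwise only
through $L$. The client risks need not be convex.

\section{A worked example}
\label{sec:example}

Take three clients of equal energy, each with one scale, whose squared correlation
lengths $1/s_i$ are in the ratio $1:2:4$. The best weights are uniform, so reweighting
gains nothing. Here
\[
\Delta^2=1-\frac{(\sum_iw_i/s_i)^2}{\sum_iw_i/s_i^2}=\frac29 .
\]
By Corollary~\ref{cor:finite}(ii), in high dimension $q$ points bring the error down to
$\Psi_0/(1+(q-2)/9)$. Eleven points halve it. With $83$ points, the three clients are as
accurate as thirty such clients queried at one point. These figures come from the
formula; we report no experiments.

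\section{Discussion and limitations}

Within the isotropic model, the harmonic value is the floor exactly when the clients'
errors have the same shape and differ only in size. Otherwise the disagreement near a
point carries information about the consensus error at that point.
Formula~\eqref{eq:psim} says how much of it $m$ questions can extract in high dimension,
and three clients suffice to extract it without knowing the spectra.

\paragraph{Limitations.} The exact law needs stationarity, isotropy and $d\to\infty$ at
fixed $m$; only Proposition~\ref{prop:oracle} is free of these. The lower bounds concern
Gaussian crowds, and particular non-Gaussian crowds may be easier. For point queries we
have no exact formula in general. Small stencils need large coefficients, which amplify
sampling noise, and we do not optimise the number of stochastic samples. The sharp
constant for the excess risk requires $\mu$ to be large. Finally, a distortion shared by
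all clients cannot be told apart from the truth, and if every client has a linear
component then the harmonic value of those components remains in $\Psi_\infty$.

\appendix

\section{Proofs for Section~\ref{sec:setup}}

Write $\En_m(p):=\sum_i\int\norm{p_i}_{s,m}^2\,\nu_i(ds)$ for the objective
in~\eqref{eq:psim}, and call $p$ \emph{feasible} if it is admissible there. Put
$\norm p_s^2:=\E_sp^2$. Then $\En_m^{1/2}$ is a seminorm, and
\begin{equation}
\label{eq:two}
\norm p_{s,m}^2=(1-\tfrac1m)(\E_sp)^2+\tfrac1m\norm p_s^2\le\norm p_s^2 .
\end{equation}
For $c\in[0,\infty)^n$, Cauchy--Schwarz gives
\begin{equation}
\label{eq:harm}
\min\Big\{\sum_ic_i|y_i|^2:\ y\in\mathbb C^n,\ \sum_iy_i=1\Big\}=H(c).
\end{equation}
A minimiser $y(c)$ in the simplex is $y_i\propto1/c_i$ if all $c_i>0$, and otherwise the
indicator of the first index with $c_i=0$.

\subsection{Proof of Proposition~\ref{prop:structure}}

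Put $c_i:=d\nu_i/d\nu$.

\emph{(i)} The constants $p_i=w_i$ give $\Psi_1\le\Psi_0$, and $\En_m$ is non-increasing
in $m$. For feasible $p$ we have $\sum_i\E_sp_i=1$ at every $s$, so
\eqref{eq:harm} gives $\Psi_m\ge\Psi_\infty$.

By uniqueness of Laplace transforms, the functions
$s\mapsto e^{-sr^2/2}=\E_s\cos(r\,\cdot)$, $r\ge0$, span a dense subspace of
$L^2(\nu)$. For $i<n$ choose a cosine sum $p_i$ such that $\E_sp_i$ is close to
$y_i(c(s))$ in $L^2(\nu)$, and put $p_n=1-\sum_{i<n}p_i$. Then
$\sum_i\int(\E_sp_i)^2d\nu_i$ is as close to $\Psi_\infty$ as we wish. For this fixed
$p$ the variance terms are $O(1/m)$.

\emph{(ii)} If the spectra are proportional then $\Psi_\infty=\Psi_0$, and (i) applies.
Conversely, let $\Psi_m=\Psi_0$, so that the constants $w_i$ are optimal. Add
$t\cos(r\,\cdot)$ to $p_i$ and subtract it from $p_j$. The derivative at $t=0$ must
vanish, so $w_i\int e^{-sr^2/2}d\nu_i=w_j\int e^{-sr^2/2}d\nu_j$ for all $r$. Hence
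$w_i\nu_i=w_j\nu_j$.

\emph{(iii)} We have $\frac1n\min_ic_i\le H(c)\le\min_ic_i$, and $(\min_ic_i)\,d\nu$ is
the largest measure below all the $\nu_i$. \qed

\subsection{Proof of Proposition~\ref{prop:diversity}}

The lower bound tests the constraint against a probability density. The best density
then supplies the optimal $p$. Write $\E_i,\Var_i,\Cov_i$ for moments under
$\varphi_{s_i}$.

\emph{Step 1: a family of lower bounds.} Let $\pi$ be a probability density such that
each $\rho_i:=\pi/\varphi_{s_i}$ has finite variance, and put
$D(\pi):=\sum_iw_i\Var_i\rho_i$. For feasible $p$, Cauchy--Schwarz gives
\[
1=\sum_i\int p_i\pi=\sum_i\big(\E_ip_i+\Cov_i(p_i,\rho_i)\big)
\le\En_m(p)^{1/2}\Big(\sum_i\zeta_i^{-2}(1+m\Var_i\rho_i)\Big)^{1/2}.
\]
Hence $\Psi_m\ge\Psi_0/(1+mD(\pi))$.

\emph{Step 2: equality.} Take $\pi=(1+D)/\sum_i(w_i/\varphi_{s_i})$, which is a density
by the definition of $D$. Then $\sum_iw_i\rho_i\equiv1+D$. So the $\rho_i$ are bounded,
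and $D(\pi)=\int\pi\sum_iw_i\rho_i-1=D$; in particular $D\ge0$. The functions
\[
p_i:=w_i\,\frac{1+m(\rho_i-1)}{1+mD}
\]
are feasible. Since $\zeta_i^2w_i^2=\Psi_0w_i$, they give
$\En_m(p)=\Psi_0\sum_iw_i(1+m\Var_i\rho_i)/(1+mD)^2=\Psi_0/(1+mD)$.

\emph{Step 3: nearby scales.} Steps 1 and 2 show that $D\le D(\pi)$ for every admissible
$\pi$. The minimiser $c$ in the definition of $\Delta^2$ is the average of the $s_i$ with
weights proportional to $w_i/s_i^2$. Thus $\kappa_i:=1-c/s_i$ satisfies
$|\kappa_i|\le\delta$. For $\pi=\varphi_c$ a Gaussian integral gives
\[
\Var_i\rho_i=(1-\kappa_i^2)^{-1/2}-1\le\frac{\kappa_i^2}{2(1-\delta^2)} .
\]
Averaging with the weights $w_i$ gives the claim. \qed

\section{Proofs for Section~\ref{sec:alg}}

\subsection{Proof of Proposition~\ref{prop:oracle}}
\label{app:oracle}

Let $G_{it}$ be the average error of client $i$ over $x+S_t$, and let $\Gamma$ be the
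$N\times N$ Gram matrix of these vectors. For $a\in\mathcal W_B$ the squared error of
$\sum a_{it}Y_{it}$ is $a^\top\Gamma a$.

Independent centred vectors with covariances $C_1,C_2$ have mean squared inner product
$\tr(C_1C_2)$, which here is at most $\eta^2$. By Minkowski's inequality,
$\inner{G_{it}}{G_{jt'}}$ has $L^2$ norm at most $\eta$ for $i\ne j$. The truth cancels
in $\wh K$, and $i,i+1,i+2$ are distinct. So each entry of $\Gamma-\wh K$ is a
combination of such inner products, with coefficients of total modulus at most three.
Hence $\xi:=\norm{\Gamma-\wh K}_{\mathrm{op}}$ satisfies $\E\xi\le3N\eta$.

Since $\Gamma\succeq0$, we have $\wh K\succeq-\xi I$, and therefore
\begin{equation}
\label{eq:sandwich}
\Gamma-\xi I\preceq\wh K^+\preceq\Gamma+2\xi I .
\end{equation}
For any fixed $a\in\mathcal W_B$,
\[
\wh a^\top\Gamma\wh a\le\wh a^\top\wh K^+\wh a+\xi B^2\le a^\top\wh K^+a+\xi B^2
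\le a^\top\Gamma a+3\xi B^2 .
\]
Taking expectations proves the first claim. Under~\eqref{eq:cov} each covariance is
$\zeta_i^2I/d$, so $\eta=\bar\zeta^2/\sqrt d$. Also
$\sum_i\norm{\gamma_i}_{\mathrm{TV}}^2\le NB^2$, and~\eqref{eq:energy} gives the second
claim. \qed

\section{Proofs for Section~\ref{sec:theory}}

\subsection{Proof of Lemma~\ref{lem:rank}}

Both parts use that a symmetric matrix $M$ of rank at most $k$ satisfies
$\norm M_F^2\ge(\tr M)^2/k$.

\emph{(i)} Put $\wt c_z:=c_ze^{-s\norm z^2/2}$ and $b_j:=\sum_z\wt c_z\norm z^{2j}$.
Expanding $e^{s\inner z{z'}}$ gives
\[
Q_s(\gamma)=\sum_{k\ge0}\frac{s^k}{k!}\Big\|\sum_z\wt c_z\,z^{\otimes k}\Big\|^2 .
\]
For $k=2j\ge2$, view the tensor as the symmetric matrix
$\sum_z\wt c_z\,z^{\otimes j}(z^{\otimes j})^\top$. Its trace is $b_j$. Its rank is at
most $m$, because points on one line through $0$ give proportional vectors
$z^{\otimes j}$. Discarding the odd $k$,
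\[
Q_s(\gamma)\ge b_0^2+\frac1m\sum_{j\ge1}\frac{s^{2j}}{(2j)!}\,b_j^2 .
\]
On the other hand $\E_sp=b_0$. The identity
$\E_s[\cos(r\omega)\cos(r'\omega)]=e^{-s(r^2+r'^2)/2}\cosh(srr')$ gives
$\E_sp^2=\sum_{j\ge0}s^{2j}b_j^2/(2j)!$. The right side of the last display is therefore
$\norm p_{s,m}^2$.

\emph{(ii)} Choose unit vectors $u_z$ with
$\inner{u_z}{u_{z'}}=e^{-s\norm{z-z'}^2/4}$. The matrix $M=\sum_zc_zu_zu_z^\top$ has rank
at most $q$, trace $\sum_zc_z$, and $\norm M_F^2=Q_s(\gamma)$. \qed

\subsection{The posterior of the true gradient}

All three lower bounds follow from one lemma.

\begin{lemma}
\label{lem:post}
Let the crowd be Gaussian and let $f_0=f+\sqrt\theta\,h_0$, where $f$ is known,
$\theta>0$, and $h_0$ is an independent copy of $h_1$. Let an algorithm make its queries
and then name a point $x$. Let $W$ be the span of the offsets of the queries from $x$.
Given the transcript and the algorithm's randomness, $\nabla f_0(x)$ is Gaussian with some
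covariance $\Sigma$. For a unit vector $v$, the quantity
$\frac{1+\theta}\theta\,d\,v^\top\Sigma v$ is at least
\begin{enumerate}[label=(\alph*)]
\item $\Psi_\infty$ in all cases;
\item $\Psi_m$ if $v\perp W$ and the algorithm has asked $m$ questions at $x$;
\item $\Phi_q$ if $v\perp W$ and the algorithm has used $q$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: adaptivity.} Condition on the algorithm's randomness. Each query point is
then a function of the earlier answers. By induction on the queries, the conditional law
of the gradient fields is the Gaussian law obtained by treating the realised points as
fixed in advance. The point $x$ is also a function of the answers. We may therefore
compute $\Sigma$ for fixed points.

\emph{Step 2: removing the prior.} A Gaussian conditional variance is the least error of a
linear predictor. Thus
\[
v^\top\Sigma v=\min\Big\{\theta\Var\Lambda_0(h_1)+\sum_{i\ge1}\Var\Lambda_i(h_i)\Big\}.
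\]
Here $\Lambda_i(h)=\sum_z\inner{v_{iz}}{\nabla h(x+z)}$, $i\ge1$, ranges over linear
combinations of the queried derivatives, and
$\Lambda_0(h):=\partial_vh(x)-\sum_{i\ge1}\Lambda_i(h)$. Use
$\theta\alpha^2+\beta^2\ge\frac\theta{1+\theta}(\alpha+\beta)^2$ and the triangle
inequality in $L^2$ to absorb $\Lambda_0$ into $\Lambda_1$. This gives
\begin{equation}
\label{eq:post}
\frac{1+\theta}\theta\,v^\top\Sigma v\ge\sum_{i\ge1}\Var\Lambda_i(h_i)
\end{equation}
for some functionals, supported on the queries and $x$, with
$\sum_iv_{iz}=v\,\mathbf 1\{z=0\}$.

\emph{Step 3: part (a).} Put
$X_i^s:=\sum_z\inner{v_{iz}}Ze^{\ii\sqrt s\inner Zz}$. By~\eqref{eq:cov},
$d\Var\Lambda_i(h_i)=\int\E|X_i^s|^2\nu_i(ds)$. The numbers
$y_i(s):=\E[\inner vZX_i^s]$ sum to one, and $|y_i(s)|^2\le\E|X_i^s|^2$. Now
apply~\eqref{eq:harm} at each $s$.

\emph{Step 4: parts (b) and (c).} Let $v\perp W$. For $z,z'\in W$, formula~\eqref{eq:cov}
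gives
\[
\E\big[\partial_vh_i(x+z)\,\nabla h_i(x+z')\big]=\frac vd\int e^{-s\norm{z-z'}^2/2}\nu_i(ds).
\]
So the derivatives along $v$ are independent of the derivatives orthogonal to $v$, and the
best predictor uses only the former. Hence in~\eqref{eq:post} we may take
$\Lambda_i(h)=\int\partial_vh(x+z)\,\gamma_i(dz)$ with $\sum_i\gamma_i=\delta_0$. The right
side of~\eqref{eq:post} is then $\En(\gamma)/d$.

In case (b), Lemma~\ref{lem:rank}(i) yields a feasible $p$ with
$\En(\gamma)\ge\En_m(p)\ge\Psi_m$. In case (c) the same holds with $m=q$. Moreover the
total masses of the $\gamma_i$ sum to one, so Lemma~\ref{lem:rank}(ii)
and~\eqref{eq:harm} give $\En(\gamma)\ge\Psi_0/q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{(i)} The error is at least the Bayes risk under the prior of
Lemma~\ref{lem:post}, hence at least $\E\tr\Sigma$. With $m$ questions,
$\dim W^\perp\ge d-m$. Apply part (b) of the lemma, or part (a) for unrestricted queries,
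and let $\theta\to\infty$.

\emph{(ii)} Let $\Pi:=\int\mathcal N(0,s)\,\nu(ds)$, a finite symmetric measure on $\R$.
An even function in $L^2(\Pi)$ that is orthogonal to all cosines of rational frequency
is orthogonal to all cosines by continuity, hence zero by Fourier uniqueness. So these
cosines span a dense subspace of the even functions.

Given a feasible $p$, approximate $p_1,\dots,p_{n-1}$ in $L^2(\Pi)$ by such cosine sums,
and define the last function by the constraint. By~\eqref{eq:two}, for each
$\epsilon>0$ we obtain feasible cosine sums with $\En_m\le\Psi_m+\epsilon$. For large $d$
their non-zero frequencies are among the radii, and their coefficients lie in
$\mathcal W_B$. By~\eqref{eq:cross}, $\Val\le\Psi_m+\epsilon$. The remainder in
Proposition~\ref{prop:oracle} is $O(d^{-1/8})$. \qed

\subsection{Proof of Theorem~\ref{thm:points}}

Part (i) follows from Lemma~\ref{lem:post}(c) as in the preceding proof.

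For (ii), put $\ell:=\lceil\log q\rceil$. Take the cross on $q$ axes whose radii are
$2\pi j/\ell$ for $1\le j\le\ell^3$, together with the integers in $(\ell^3,2\ell^3]$. It
has at most $4q\ell^3+1$ points. We construct a linear map $\A$ from bounded even
functions to cosine sums with these frequencies and frequency $0$, such that
\begin{equation}
\label{eq:A}
(\A p)(0)=0,\qquad\norm{\A p}_s\le(1+o(1))\norm p_s,\qquad
|\E_s(\A p-p)|\le o(1/q)\norm p_s ,
\end{equation}
uniformly in $p$ and in $s\in[\underline s,\bar s]$. Steps 1--4 build $\A$ by truncating,
smoothing, discretising and correcting the value at $0$. Step 5 applies it. The constants
$c,C>0$ depend only on $\underline s$ and $\bar s$, and $q$ is large.

\emph{Step 1: truncation.} Put $\varrho:=\ell^{3/4}$ and
$g:=p\,\mathbf 1_{[-\varrho,\varrho]}$. Cauchy--Schwarz gives
\begin{equation}
\label{eq:trunc}
|\E_s(g-p)|\le e^{-c\ell^{3/2}}\norm p_s,\qquad
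\int|g|\le e^{C\ell^{3/2}}\norm p_s .
\end{equation}

\emph{Step 2: smoothing.} Put $T:=\ell^2$, $\tau:=\ell^{-2}$ and
\[
k(u):=\frac{\sin Tu}{\pi u}\,e^{-u^2/(4\tau)} .
\]
Its Fourier transform is $\wh k(t)=\PP(|t+\xi|\le T)$ with
$\xi\sim\mathcal N(0,1/(2\tau))$. Hence $1-\wh k(t)\le2e^{-\ell^2/4}$ for $|t|\le T/2$,
and $\wh k(t)\le e^{-\tau(|t|-T)^2}$ for $|t|\ge T$. Fourier inversion gives
$\sup|k*\varphi_s-\varphi_s|\le e^{-c\ell^2}$. With~\eqref{eq:trunc},
\begin{equation}
\label{eq:mean}
|\E_s(k*g-g)|\le e^{-c\ell^2}\norm p_s .
\end{equation}

To bound the norm of $k*g$, complete the square:
\[
\varphi_s(\omega)^{1/2}\,e^{-(\omega-y)^2/(4\tau)}\,\varphi_{s+\tau}(y)^{-1/2}
=\Big(1+\frac\tau s\Big)^{1/4}e^{-\alpha(\omega-\beta y)^2},\qquad
\alpha=\frac{s+\tau}{4s\tau},\quad\beta=\frac s{s+\tau}.
\]
The last exponential is an average of the functions $e^{\ii t\omega}e^{-\ii t\beta y}$
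over a Gaussian $t$. Convolution with $\sin(Tu)/(\pi u)$ is an orthogonal projection on
$L^2(\R)$, and multiplication by a unimodular function is unitary. Therefore
$\norm{k*g}_s\le(1+\tau/s)^{1/4}\norm g_{s+\tau}$. On $[-\varrho,\varrho]$ we have
$\varphi_{s+\tau}/\varphi_s\le e^{\tau\varrho^2/(2s^2)}=1+o(1)$. Thus
\begin{equation}
\label{eq:contract}
\norm{k*g}_s\le(1+o(1))\norm p_s .
\end{equation}
Finally, $\tau\le s$ implies $\int k^2/\varphi_s\le CT$, so
$|(k*g)(0)|\le C\ell\norm p_s$.

\emph{Step 3: discretisation.} Let
\[
k^\sharp(u):=\frac1\ell\sum_{|j|\le\ell^3}\wh k(2\pi j/\ell)\,e^{2\pi\ii ju/\ell}.
\]
By Poisson summation the untruncated series equals $\sum_{j\in\mathbb Z}k(u+j\ell)$. The
Gaussian tails of $\wh k$ and of $k$ then give $|k^\sharp(u)-k(u)|\le e^{-c\ell^2}$ for
$|u|\le\ell/2$. For all $u$, $|k^\sharp(u)|+|k(u)|\le C\ell^2$. Also
$\varrho\le\ell/4$, and $\{|\omega|>\ell/4\}$ has $\mathcal N(0,s)$-probability at most
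$e^{-c\ell^2}$. With~\eqref{eq:trunc} this gives
\begin{equation}
\label{eq:disc}
\norm{(k^\sharp-k)*g}_s+\big|((k^\sharp-k)*g)(0)\big|\le e^{-c\ell^2}\norm p_s .
\end{equation}
Since $g$ and $k^\sharp$ are even, $k^\sharp*g$ is a cosine sum with frequencies
$2\pi j/\ell$, $0\le j\le\ell^3$.

\emph{Step 4: the value at zero.} Let
$\psi(\omega):=\ell^{-3}\sum_{\ell^3<j\le2\ell^3}\cos(j\omega)$. Then $\psi(0)=1$,
$|\E_s\psi|\le e^{-c\ell^6}$, and
$\norm\psi_s^2\le\ell^{-6}\sum_{j,j'}e^{-s(j-j')^2/2}\le C\ell^{-3}$. Define
\[
\A p:=k^\sharp*g-(k^\sharp*g)(0)\,\psi .
\]
The subtracted term has norm at most $C\ell^{-1/2}\norm p_s$ and mean
$o(1/q)\norm p_s$. Together with \eqref{eq:trunc}--\eqref{eq:disc}, this
proves~\eqref{eq:A}.

\emph{Step 5: conclusion.} By~\eqref{eq:two}, $\norm p_s\le\sqrt q\,\norm p_{s,q}$. So
\eqref{eq:two} and \eqref{eq:A} give $\norm{\A p}_{s,q}\le(1+o(1))\norm p_{s,q}$. For the
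constant function,~\eqref{eq:A} gives
\[
\norm{1-\A1}_s^2=1-2\E_s\A1+\norm{\A1}_s^2=o(1),
\]
and hence $\norm{1-\A1}_{s,q}=o(q^{-1/2})$.

Let $y$ in the simplex minimise $\sum_i\nu_i(\{0\})y_i^2$, as in~\eqref{eq:harm}. For
feasible $p$ put $\wt p_i:=\A p_i+y_i(1-\A1)$. These cosine sums add up to one. Since
$\wt p_i(0)=y_i$, their cost at $s=0$ is at most that of $p$. Therefore
\[
\En_q(\wt p)^{1/2}\le(1+o(1))\,\En_q(p)^{1/2}+o(q^{-1/2})
\]
uniformly in $p$. Since $\Phi_q\ge\Psi_q$ and $\Phi_q\ge\Psi_0/q$, a nearly optimal $p$
gives $\En_q(\wt p)\le(1+o(1))\Phi_q$. At fixed $q$, the coefficients of $\wt p$ lie in
$\mathcal W_B$ for large $d$. Now apply~\eqref{eq:cross} and
Proposition~\ref{prop:oracle}. \qed

\subsection{Proof of Corollary~\ref{cor:finite}}

\emph{(i)} Let the union of the supports have $J+1$ points. Assign each of them to a client
that has no mass there. Take the Lagrange polynomials for the corresponding nodes
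$e^{-s}$, and let $\sum_{t\le J}a_{it}u^t$ be the sum of those assigned to client $i$.
These $n$ polynomials add up to one, so $\sum_ia_{it}=\mathbf 1\{t=0\}$.

With radii $r_t=\sqrt{2t}$ we have $\E_sp_i=\sum_ta_{it}e^{-st}$, which vanishes on the
support of $\nu_i$. The array $a$ does not depend on $m$ or $d$, and~\eqref{eq:cross}
gives $\En(a)=O(1/m)$. Take $B=\max\{1,\norm a_2\}$ and apply
Proposition~\ref{prop:oracle}. The same holds for any larger fixed $B$. (In the
statement, each occurrence of $C$ denotes a constant depending only on the spectra, not
necessarily the same one.) The lower bound of order $1/q$ is
Theorem~\ref{thm:points}(i).

\emph{(ii)} The lower bound combines Theorem~\ref{thm:points}(i) with
Proposition~\ref{prop:diversity}. For the upper bound put $m=q-2$, and let
$\kappa_i=1-c/s_i$ at the minimising $c$. The first-order condition is
$\sum_iw_i\kappa_i/s_i=0$, and it implies
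$\sum_iw_i\kappa_i=\sum_iw_i\kappa_i^2=\Delta^2$. Hence the quadratics
\[
p_i(\omega)=\alpha_i+\beta_i\omega^2:=
w_i\,\frac{1+\frac m2\kappa_i(1-\omega^2/s_i)}{1+m\Delta^2/2}
\]
add up to one. As $\Var_s(\omega^2/s)=2$, they satisfy
$\sum_i\zeta_i^2\norm{p_i}_{s_i,m}^2=\Psi_0/(1+m\Delta^2/2)$.

Let $S_1$ consist of the $m+1$ vertices of a centred regular simplex of radius $r$ in the
first $m$ coordinates. Then $U_1$ has mean zero and covariance $(r^2/m)I_m$. So the
transform of $2r^{-2}(\delta_0-U_1)$ is bounded in modulus by
$\frac1m\sum_{l\le m}\omega_l^2$, and converges to it as $r\to0$. The filters
$\gamma_i=\alpha_i\delta_0+2\beta_ir^{-2}(\delta_0-U_1)$ use $q$ points and add up to
$\delta_0$. By dominated convergence $Q_{s_i}(\gamma_i)\to\norm{p_i}_{s_i,m}^2$. Apply
Proposition~\ref{prop:oracle} with $B=d^{1/8}$, and let $d\to\infty$ and then $r\to0$.
\qed

\subsection{Proof of Theorem~\ref{thm:opt}}

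We use two standard facts about a centred continuous Gaussian process with variances at
most $\sigma^2$ and covering numbers $\mathcal C(t)$ in its canonical metric
\citep[Theorems~1.3.3 and~2.1.1]{adler}. Its expected supremum is at most
$C\int_0^{2\sigma}\sqrt{\log\mathcal C(t)}\,dt$. The supremum exceeds its mean by $t$ with
probability at most $e^{-t^2/(2\sigma^2)}$. Below, $C$ denotes absolute constants.

\emph{Step 1: suprema of derivatives.} Let $e$ be a smooth random function with a centred
Gaussian gradient field. Suppose that
$\Var(\partial_{v_1}\cdots\partial_{v_k}e(x))\le\sigma_k^2/d$ for all $x$, all unit
vectors $v_j$ and $k=1,2,3$. For $k=1,2$, index the $k$th derivative by
$(x,v_1,\dots,v_k)$ with $x\in\X$. The canonical distance is at most
$(\sigma_{k+1}\norm{x-x'}+\sigma_k\sum_j\norm{v_j-v_j'})/\sqrt d$. So for $t\le2$ the
covering number at scale $t\sigma_k/\sqrt d$ is at most
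$(C(1+R\sigma_{k+1}/\sigma_k)/t)^{3d}$. With probability at least $1-e^{-d/2}$,
\begin{equation}
\label{eq:sup}
\sup_\X\norm{\nabla^ke}_{\mathrm{op}}\le C\sigma_k\sqrt{\log(2+R\sigma_{k+1}/\sigma_k)} .
\end{equation}

\emph{Step 2: the learnt filters are nearly optimal.} Let $\Gamma(x)$ be the Gram matrix
of Appendix~\ref{app:oracle} at a fixed point $x$. Its vectors are jointly Gaussian, each
with covariance at most $\bar\zeta^2I/d$. By Wick's formula each entry has variance at most
$2\bar\zeta^4/d$. By~\eqref{eq:cov}, $\E\Gamma(x)$ converges to the matrix of the quadratic
form $\En$. Hence $\Gamma(x)$ converges to that matrix in probability, at a rate that does
not depend on $x$. By~\eqref{eq:sandwich}, so does $\wh K^+$. As $\mathcal W_B$ is bounded,
with probability tending to one
\begin{equation}
\label{eq:learnt}
\En(\wh a)\le\Val+\epsilon\qquad\text{and}\qquad
\norm{\nabla e_{\wh a}(x)}^2\le\Val+\epsilon .
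\end{equation}

\emph{Step 3: part (i).} For fixed $a\in\R^N$ and $k\le3$, formula~\eqref{eq:cov} gives
\[
\Var(\partial_{v_1}\cdots\partial_{v_k}e_a)=\frac1d\sum_i\int s^{k-1}\,
\E\Big[|\wh\gamma_i(\sqrt sZ)|^2\prod_j\inner{v_j}Z^2\Big]\nu_i(ds).
\]
Split the expectation according to whether $\max_j\inner{v_j}Z^2\le4L$. On the complement
use Cauchy--Schwarz and $\sum_i\sup|\wh\gamma_i|^2\le N\norm a_2^2$. The variance is at
most
\[
\frac{\bar s^{k-1}}d\Big((4L)^k\En(a)+CN\bar\zeta^2\norm a_2^2e^{-L}\Big)
\le\frac{C\bar s^{k-1}L^k}d\,|a|_*^2,\qquad
|a|_*^2:=\En(a)+\frac{\epsilon\norm a_2^2}{B^2}.
\]
Apply~\eqref{eq:sup} on a $\frac12$-net of the unit sphere of $|\cdot|_*$, which needs at
most $5^N$ points. The map $a\mapsto\sup_\X\norm{\nabla^ke_a}_{\mathrm{op}}$ is a seminorm,
so its maximum on the sphere is at most twice its maximum on the net. Since
$\log(2+R\sqrt{\bar sL})\le CL$, with probability tending to one we have, for all $a$,
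\[
\sup_\X\norm{\nabla e_a}\le CL\,|a|_*,\qquad
\sup_\X\norm{\nabla^2e_a}_{\mathrm{op}}\le CL^{3/2}\sqrt{\bar s}\,|a|_* .
\]
By~\eqref{eq:learnt}, $|\wh a|_*^2\le\Val+2\epsilon$. With~\eqref{eq:surrogate} this proves
(i). It also shows that $\sup_\X\norm{\nabla^2e_{\wh a}}_{\mathrm{op}}\le\lambda$.

\emph{Step 4: part (ii).} Let $x^\star$ and $\wh x$ minimise $f_0$ and $\wh F$ on $\X$, and
put $u=\wh x-x^\star$. Optimality gives $\inner{\nabla\wh F(\wh x)}u\le0$. Use strong
convexity, the Hessian bound of Step~3, and~\eqref{eq:learnt} at the deterministic point
$x^\star$:
\[
f_0(\wh x)-f_0(x^\star)\le\inner{\nabla f_0(\wh x)}u-\frac\mu2\norm u^2
\le\sqrt{\Val+\epsilon}\,\norm u-\Big(\frac\mu2-\lambda\Big)\norm u^2
\le\frac{\Val+\epsilon}{2(\mu-2\lambda)} .
\]

\emph{Step 5: part (iii).} Use the prior of Lemma~\ref{lem:post} with
$\theta=1/\epsilon$ and $f(x)=\frac12(1+\frac\epsilon2)\mu\norm x^2$. For $h_0$,
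\eqref{eq:sup} applies with $\sigma_k^2=15\bar s^{k-1}\zeta_1^2$. So there is $\mu_0$,
independent of $d$ and of the algorithm, such that for $\mu\ge\mu_0$, with probability
tending to one,
\[
\sqrt\theta\sup_\X\norm{\nabla^2h_0}_{\mathrm{op}}\le\epsilon\mu/2,\qquad
\sqrt\theta\sup_\X\norm{\nabla h_0}<\mu R .
\]
On this event $f_0$ has the stated curvature, and $\inner{\nabla f_0(x)}x>0$ on the boundary
of $\X$. Its minimiser $x^\star$ is therefore interior. For the output $\wh x$,
\[
f_0(\wh x)-f_0(x^\star)\ge\frac\mu2\norm{\wh x-x^\star}^2
\ge\frac{\norm{\nabla f_0(\wh x)}^2}{2\mu(1+\epsilon)^2}.
\]

Let $(\Theta,d')=(\Psi_\infty,d)$ in general, and $(\Theta,d')=(\Phi_q,d-q)$ for $q$
points. By Lemma~\ref{lem:post}, given the transcript, the projection of
$\nabla f_0(\wh x)$ on some subspace of dimension $d'$ is the sum of a centred Gaussian
vector of covariance $\Theta I/((1+\epsilon)d)$ and an independent vector. A shift cannot
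increase the centred Gaussian measure of a centred ball \citep{anderson}. Hence
\[
\PP\Big(\norm{\nabla f_0(\wh x)}^2<\frac{1-\epsilon}{1+\epsilon}\,\Theta\Big)
\le\PP\big(\chi^2_{d'}<(1-\epsilon)d\big)\to0 .
\]
Note that $(1-\epsilon)(1+\epsilon)^{-3}\ge1-4\epsilon$. So, with probability tending to one
under the prior, the truth has the stated curvature and the excess risk is at least
$(1-4\epsilon)\Theta/(2\mu)$. The truth is independent of the distortions. By averaging, in
each dimension some fixed truth with the stated curvature attains at least that
probability. \qed

\end{document}
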